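# Streaming constrained logistic regression with data-dependent batch sizes: attainable limits and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient process of Lalloué, Monnez and Albuisson for constrained logistic regression with online standardized data is consistent for all batch sizes fixed in advance. We determine how far this extends to sizes that depend on the data. The stream is i.i.d., the model is well specified, and no observation is changed, dropped or reordered. For covariates with finite variance and batches closed by stopping times between fixed bounds, we characterize the possible limits by a Chow–Robbins stopping problem. Two consecutive sizes already allow a whole neighbourhood of the true parameter in the constraint set. If the smallest size is $\ell$, every limit is within squared Hellinger distance $1/(e\ell)$ of the truth, and this order is sharp. We then allow arbitrary sizes between regularly growing bounds $\ell_n<L_n$, with step-sizes $a_n$ decreasing like $n^{-\alpha}$, $1/2<\alpha<1$. Consistency holds for all models with fourth moments if and only if $\ln L_n=o(\ell_n)$ and $L_n=O(\ell_n^4/a_n^2)$. For bounded covariates and $\ell_n\gg\ln n$, we also find the exact set of limits when $\ln L_n/\ell_n$ has a finite positive limit.

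## 1 Introduction

Online learning methods cut a data stream into batches and update an estimate after each batch. Stochastic gradient processes of this kind are well understood when the batch sizes are prescribed (Pasupathy et al., 2018; Godichon-Baggioni et al., 2023). For binary logistic regression with a convex constraint and online standardized data, Lalloué et al. (2019) prove almost sure convergence under fourth moments, with no restriction on the prescribed sizes. We ask whether the way the stream is cut is then irrelevant.

Why let the sizes depend on the data? First, updates may be triggered by events: a score is refreshed when a new case is recorded, or a buffer is emptied when an unusual observation arrives. Second, sequential sampling rules enlarge a batch until its mean looks accurate enough (Hashemi et al., 2014). Third, the stream may be controlled by an adversary. Shumailov et al. (2021) manipulate stochastic gradient descent by reordering the data. Here only the cut points may be chosen.

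The bias of a stopped mean is classical. Its maximization is the problem of Chow and Robbins (1965), solved for Brownian motion by Shepp (1969) and Walker (1969). Shin et al. (2019) bound this bias, and a recent preprint (arXiv:2612.28818) exhibits it for sample-size rules used in stochastic optimization. Tadić and Doucet (2017) bound the asymptotic error of a gradient process in terms of its bias. We know of no earlier description of the limits attainable by batching, nor of a necessary and sufficient condition for convergence under all ways of cutting a stream.

We give both. For batches closed by stopping times, it suffices for consistency that the sizes tend to infinity. For arbitrary cuts there are two further obstructions. One is the selection of atypical stretches of data, as in the law of Erdős and Rényi (1970). The other is repeated overshooting caused by outliers, and it requires looking only one observation ahead.

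## 2 Study of the process with data-dependent batches

Suppose that $Y_j=(R_j,S_j)$, $j\ge1$, is an i.i.d. sample of $Y=(R,S)\in\mathbb R^p\times\{0,1\}$. Let $Z\in\mathbb R^{p+1}$ consist of the standardized components of $R$, followed by $1$. A prime denotes transposition. With $h(t)=1/(1+e^{-t})$, define the loss and its gradient,
$$D_x=-SZ'x+\ln(1+e^{Z'x})\ge0,\qquad g_x=Z\,(h(Z'x)-S).$$
We assume throughout:

**(H1)** $E|R|^2<\infty$, the components of $R$ satisfy no affine relation, and $P(S=1\mid R)=h(Z'\theta)$, where $\theta$ lies in a closed convex set $K$.

**(H2)** The step-sizes $a_n>0$ are deterministic, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

A *model* is a choice of $p$, the law of $R$, $\theta$ and $K$ satisfying (H1). Let $F(x)=ED_x$ and $H=\nabla^2F(\theta)=E(g_\theta g_\theta')$.

A *schedule* is a sequence of positive integers $m_n$. Let $\mu_n=m_1+\dots+m_n$ and $I_n=\{\mu_{n-1}+1,\dots,\mu_n\}$. For $j\in I_n$, define $\tilde Z_j$ like $Z_j$, but with the empirical means and standard deviations of the first $\mu_{n-1}$ observations. An undefined mean is replaced by $0$, and an undefined or zero standard deviation by $1$. Let $\Pi$ be the projection on $K$. From a fixed $X_1\in K$, the process of Lalloué et al. (2019) is
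$$X_{n+1}=\Pi(X_n-a_nG_n),\qquad G_n=\frac1{m_n}\sum_{j\in I_n}\tilde Z_j\big(h(\tilde Z_j'X_n)-S_j\big).\tag{1}$$
Whenever $(X_n)$ converges, the averaged process has the same limit.

For a function $f$ of one observation, write $f[I]=|I|^{-1}\sum_{j\in I}f(Y_j)$ and $f[m]=f[\{1,\dots,m\}]$. For a functional $V$, define
$$\Lambda(V)=\{x\in K:\ V((y-x)'g_x)\ge0\ \text{ for all }y\in K\}.\tag{2}$$
When $V$ is the expectation, this is the optimality condition for $F$, and $\Lambda(V)=\{\theta\}$.

Let $\mathcal F_j=\sigma(U,Y_1,\dots,Y_j)$, where the uniform variable $U$ is independent of the data and allows randomization. A schedule is *non-anticipating* if the $\mu_n$ are finite stopping times. For $1\le\ell\le L\le\infty$, with $\ell$ finite, define the Chow–Robbins value
$$V_{\ell,L}(f)=\sup\{Ef[\tau]:\ \tau\text{ a finite stopping time},\ \ell\le\tau\le L\},$$
and let $\Lambda_{\ell,L}=\Lambda(V_{\ell,L})$.

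**Theorem 1.**

*(a) For every non-anticipating schedule with $\ell\le m_n\le L$, almost surely, if $(X_n)$ converges then its limit belongs to $\Lambda_{\ell,L}$.*

*(b) For every $x\in\Lambda_{\ell,L}$, there is such a schedule for which $X_n\to x$ a.s. It can be chosen so that it consults neither the iterates nor the step-sizes.*

*(c) For every non-anticipating schedule, $X_n\to\theta$ a.s. on the event $\{m_n\to\infty\}$.*

To measure these sets, define the squared Hellinger distance
$$\mathcal H^2(x)=1-E\Big(\sqrt{h(Z'x)h(Z'\theta)}+\sqrt{h(-Z'x)h(-Z'\theta)}\Big).$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\omega=0.83992\ldots$ be the Shepp–Walker constant, which solves $\omega\varphi(\omega)=(1-\omega^2)\Phi(\omega)$, and let $\kappa=2\varphi(\omega)=0.5607\ldots$

**Theorem 2.**

*(a) If $L>\ell$, then $\Lambda_{\ell,L}$ is a neighbourhood of $\theta$ in $K$.*

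*(b) In every model, $\mathcal H^2(x)\le1/(e\ell)$ for all $x\in\Lambda_{\ell,\infty}$.*

*(c) Suppose that $\theta$ is interior to $K$. As $\ell\to\infty$,*
$$\sqrt\ell\,(\Lambda_{\ell,\infty}-\theta)\longrightarrow\{z:\ z'Hz\le\kappa^2\}$$
*in Hausdorff distance, and $\ell\sup_{\Lambda_{\ell,\infty}}\mathcal H^2\to\kappa^2/8$.*

Now let the schedule depend on the whole stream. Suppose:

**(H3)** $(a_n)$ is nonincreasing, and $n^\alpha a_n$ has a finite positive limit for some $\alpha\in(1/2,1)$. The positive integers $\ell_n<L_n$ are nondecreasing in $n$, and $\ell_{2n}=O(\ell_n)$.

This covers the variable and the piecewise constant step-sizes tested by Lalloué et al. (2019). A schedule is *admissible* if $\ell_n\le m_n\le L_n$ for all $n$. A model is *stable* if, on one event of probability one, $X_n\to\theta$ for all admissible schedules.

**Theorem 3.** *Suppose (H3).*

*(a) All models with bounded $R$ are stable if and only if $\ln L_n=o(\ell_n)$.*

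*(b) Let $q\ge4$. All models with $E|R|^q<\infty$ are stable if and only if*
$$\ln L_n=o(\ell_n)\qquad\text{and}\qquad L_n=O\big((\ell_n^2/a_n)^{q/2}\big).$$

*If a condition fails, some model of the class has a data-dependent admissible schedule with $P(X_n\to\theta)=0$.*

At the threshold in (a), the limits can again be described exactly. For bounded $f$ and $r,\beta>0$, define
$$\mathcal E_f(r)=\inf_{\lambda>0}\frac{r+\ln Ee^{\lambda f}}{\lambda},\qquad V^*_\beta(f)=\sup_{k\in\{1,2,\dots\}}\frac{Ef+k\,\mathcal E_f(\beta/k)}{k+1}.$$
The term of index $k$ corresponds to one long batch, used to reach an atypical stretch, followed by $k$ short batches.

**Theorem 4.** *Suppose (H3), $R$ bounded, $\ell_{n+1}\sim\ell_n$, $\ell_n/\ln n\to\infty$ and $\ln L_n/\ell_n\to\beta\in(0,\infty)$. Almost surely, the points that are the limit of $(X_n)$ for some admissible schedule are exactly those of $\Lambda(V^*_\beta)$. These sets are neighbourhoods of $\theta$ in $K$. They decrease to $\{\theta\}$ as $\beta\downarrow0$ and increase to $K$ as $\beta\uparrow\infty$.*

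The proofs are in the Appendix.

## 3 Examples

In the first two examples, $K=\mathbb R^{p+1}$ and the same stopping rule $\tau$ closes every batch. By Lemma 3 below, $X_n\to x$ a.s. as soon as $Eg_x[\tau]=0$, so the limits can be computed exactly.

**Updating at each new case.** Close the batch at the first observation with $S=1$. Let $\pi=P(S=1)$ and $\pi^*=E(1/\tau)=\pi\ln(1/\pi)/(1-\pi)$. Then
$$Eg_x[\tau]=\pi^*E(g_x\mid S=1)+(1-\pi^*)E(g_x\mid S=0).$$
As in case-control sampling (Prentice and Pyke, 1979), this vanishes when $x$ has the true slopes and all odds are multiplied by $\pi^*(1-\pi)/(\pi(1-\pi^*))$. For $\pi=0.5$, $0.05$ and $0.01$, the limiting score overstates the odds by factors of about $2.26$, $3.56$ and $4.83$.

**Reversing an effect with batches of size 1 or 2.** Let $R=\pm1$ with equal probabilities and $\theta=(\operatorname{logit}0.55,\,0)'$. Let $T$ be the indicator of $\{S=(1+R)/2\}$. It has mean $0.55$ and is independent of $R$. Close the batch after one observation if that observation has $T=0$, and after two otherwise. Then $ET[\tau]=0.55\times1.55/2=0.42625$. For $x=(b,0)'$ we have $g_x=(h(b)-T)(1,R)'$, so the limit is $(\operatorname{logit}0.42625,\,0)'$. The true slope is about $0.201$ and the limiting slope about $-0.297$. The cosine of the angle between $X_n$ and $\theta$ tends to $-1$.

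**Step-sizes of order $n^{-2/3}$.** With fourth moments, the second condition of Theorem 3 reads $L_n=O(n^{4/3}\ell_n^4)$. Take $\ell_n=\lceil\ln^2(n+1)\rceil$ and $L_n=\ell_n+\lceil n^s\rceil$, with $s>0$. Every non-anticipating admissible schedule is consistent. All models with fourth moments are stable if and only if $s\le4/3$.

## Conclusion

The freedom in the batch sizes in the theorem of Lalloué et al. (2019) does not extend to sizes that depend on the batch itself. For stopping times, we have found all possible limits and shown that any growth of the sizes to infinity restores consistency. For arbitrary cuts, under (H3), we have found the exact conditions on the smallest and largest sizes.

These results concern the limits of $(X_n)$. They do not describe its cluster points, or the averaged process, when $(X_n)$ fails to converge. We do not claim that the constant $1/e$ in Theorem 2 is optimal.

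## Appendix: Proofs

The positive constants $c$ and $C$ may change from line to line.

### A.1 Preliminaries

The means $f[m]$ form a reversed martingale. Doob's inequality gives
$$\Big\|\sup_{m\ge1}|f[m]|\Big\|_2\le2\|f\|_2,\qquad\Big\|\sup_{m\ge\ell}|f[m]|\Big\|_2\le\frac{2\|f\|_2}{\sqrt\ell}\ \text{ if }Ef=0.\tag{3}$$
In particular, $V_{\ell,L}$ is Lipschitz on $L^2$. Let $\psi_f(\lambda)=\ln Ee^{\lambda f}$. By convexity, for a fixed set $I$ with $|I|\ge\ell$,
$$Ee^{\lambda\ell f[I]}=e^{|I|\psi_f(\lambda\ell/|I|)}\le e^{\ell\psi_f(\lambda)}.\tag{4}$$

Since $Z$ has a constant component, $\tilde Z_j=B_nZ_j$ for $j\in I_n$, where the matrix $B_n$ depends on the first $\mu_{n-1}\ge n-1$ observations. By the law of large numbers, $\delta_n=\|B_n-\mathrm{Id}\|\to0$ for all schedules, on one event of probability one. If $E|R|^4<\infty$, the law of the iterated logarithm likewise gives $\delta_n^2=O(n^{-1}\ln\ln n)$.

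Put $\tilde X_n=B_n'X_n$ and $\nu_n=|Z|[I_n]\ge1$. Then $G_n=B_ng_{\tilde X_n}[I_n]$ and $|G_n|\le(1+\delta_n)\nu_n$. For $x\in K$, put $\Delta_n=X_n-x$ and $r_n=|\Delta_n|$. We have
$$r_{n+1}^2\le r_n^2-2a_n\Delta_n'G_n+a_n^2|G_n|^2,\tag{5}$$
$$\Delta_n'G_n\ge(\tilde X_n-x)'g_{\tilde X_n}[I_n]-\delta_n|x|\nu_n,\qquad|\tilde X_n-X_n|\le\delta_n(r_n+|x|).\tag{6}$$

Choose $M_0$ so that $Q=ZZ'1_{|Z|\le M_0}$ has a positive definite expectation. There is $c_x>0$ such that, for all $u$,
$$u'(g_{x+u}-g_x)\ge c_x\frac{u'Qu}{1+|u|}.\tag{7}$$
Indeed, the left side is $(u'Z)^2\int_0^1\dot h(Z'(x+su))\,ds$, where $\dot h=h(1-h)$. The integrand is at least $c_x=\dot h(M_0(|x|+1))$ when $|Z|\le M_0$ and $s\le1/(1+|u|)$.

The right side of (7) is Lipschitz in $u$, with constant at most $3c_xM_0^2$. Hence (6) and (7) give
$$\Delta_n'G_n\ge\Delta_n'g_x[I_n]+c_x\frac{\Delta_n'Q[I_n]\Delta_n}{1+r_n}-C\delta_n(1+r_n)\nu_n.\tag{8}$$

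Let $\chi_r=|Z|\min(1,r|Z|)$. Let $\mathcal C$ be the countable family of functions $u'g_z+(1+|u|)\chi_r$, with $u,z$ rational vectors and $r\in(0,1)$ rational.

**Lemma 1.** *Let $V$ be continuous on $L^2$ or, if $R$ is bounded, continuous for the supremum norm. Consider a data sequence and a schedule such that $\delta_n\to0$, $\sum a_n^2\nu_n^2<\infty$ and*
$$\limsup_n\frac{\sum_{i\le n}a_if[I_i]}{\sum_{i\le n}a_i}\le V(f)\qquad\text{for all }f\in\mathcal C.\tag{9}$$
*If $X_n\to x$, then $x\in\Lambda(V)$.*

*Proof.* Let $y\in K$. By (5) with $y$ in place of $x$, the sums $\sum_{i\le n}a_i(y-X_i)'G_i$ are bounded below. Moreover $(y-X_i)'G_i=u_i'g_{\tilde X_i}[I_i]$, where $u_i=B_i'(y-X_i)\to y-x$ and $\tilde X_i\to x$.

Take $f\in\mathcal C$ with $|u-(y-x)|<r$ and $|z-x|<r$. For large $i$,
$$u_i'g_{\tilde X_i}\le u'g_z+r|Z|+|u|\chi_r\le f.$$
Thus $V(f)\ge0$ by (9). As $r\to0$, $f$ tends to $(y-x)'g_x$ in the relevant norm. ∎

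**Lemma 2.** *Let $r_n,\varepsilon_n\ge0$ and $b_n>0$, with $b_n\to0$ and $\sum b_n=\infty$, and let $\eta>0$. Suppose that, for large $n$,*
$$r_{n+1}^2\le r_n^2-2cb_n\frac{r_n^2}{1+r_n}+b_n\varepsilon_n(1+r_n),$$
*and that $\limsup_k\sup_{n\ge k}\sum_{i=k}^nb_i(\varepsilon_i-\eta)\le0$. Then $\limsup r_n\le r$ for every $r>0$ with $cr^2/(1+r)^2>\eta$.*

*Proof.* By concavity of the square root, $s_n=(1+r_n^2)^{1/2}$ satisfies
$$s_{n+1}\le s_n-cb_n\frac{r_n^2}{(1+r_n)^2}+b_n\varepsilon_n.$$
If $r_n>r$ for all large $n$, then $s_n\to-\infty$, which is impossible. So the last index $k\le n$ with $r_k\le r$ tends to infinity with $n$, and
$$s_{n+1}\le(1+r^2)^{1/2}+\eta b_k+\sum_{i=k}^nb_i(\varepsilon_i-\eta).\qquad∎$$

For a non-anticipating schedule, let $E_n$ denote expectation given $\mathcal F_{\mu_{n-1}}$. Under this conditioning, the observations after $\mu_{n-1}$ form a new i.i.d. sample, for which $m_n$ is a stopping time. In particular, $E_n\nu_n^2\le4E|Z|^2$.

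**Lemma 3.** *Let $x\in K$, and let $v$ satisfy $v'(y-x)\ge0$ for all $y\in K$. For every non-anticipating schedule, $X_n\to x$ a.s. on the event $\Omega_0=\{E_ng_x[I_n]\to v\}$.*

*Proof.* For a unit vector $u$, we have $\inf_mu'Q[m]u>0$ a.s. on $\{u'Q(Y_1)u>0\}$, because the sequence is then positive with a positive limit. So the continuous function $u\mapsto E\inf_mu'Q[m]u$ has a positive minimum on the sphere. By (8), and since $v'\Delta_n\ge0$,
$$E_n\Delta_n'G_n\ge c\frac{r_n^2}{1+r_n}-o(1)(1+r_n)\qquad\text{on }\Omega_0.$$

Fix $\varepsilon>0$ and let $W_n=(r_n-\varepsilon)_+^2$. The squared distance to the ball of centre $x$ and radius $\varepsilon$ has a 2-Lipschitz gradient, and $\Pi$ does not increase it. Therefore
$$E_nW_{n+1}\le W_n-2a_n(1-\varepsilon/r_n)_+E_n\Delta_n'G_n+Ca_n^2(1+\delta_n)^2.$$
On $\Omega_0$, the subtracted term is at least $c_\varepsilon a_n\sqrt{W_n}$ for large $n$, with $c_\varepsilon>0$.

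We use the theorem of Robbins and Siegmund (1971): if nonnegative adapted sequences satisfy $E_nW_{n+1}\le W_n+\xi_n-\zeta_n$, then $W_n$ converges and $\sum\zeta_n<\infty$ a.s. on $\{\sum\xi_n<\infty\}$. Include the negative part of the subtracted term in $\xi_n$. Then, a.s. on $\Omega_0$, $W_n$ converges and $\sum a_n\sqrt{W_n}<\infty$. Hence $W_n\to0$. ∎

### A.2 Proof of Theorem 1

(a) For $f\in\mathcal C$ we have $E_nf[I_n]\le V_{\ell,L}(f)$. By (3), the martingale $\sum a_n(f[I_n]-E_nf[I_n])$ is bounded in $L^2$, so it converges. This gives (9). Also $E\sum a_n^2\nu_n^2<\infty$, and Lemma 1 applies.

(b) Let $A$ be the closure of $\{Eg_x[\tau]:\ell\le\tau\le L\}$. It is compact by (3) and convex by randomization. Let $T$ be the closed cone generated by $K-x$, and $T^*=\{v:u'v\ge0\text{ for all }u\in T\}$.

If $A$ and $T^*$ were disjoint, strict separation would give $u\in T^{**}=T$ with
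$$V_{\ell,L}(u'g_x)=\max_{v\in A}u'v<0.$$
By homogeneity and continuity, this contradicts $x\in\Lambda_{\ell,L}$. So there are stopping rules $\tau_n$ with $Eg_x[\tau_n]\to v\in T^*$. Close the $n$th batch by applying $\tau_n$, with fresh randomization, to the observations after $\mu_{n-1}$. Lemma 3 gives $X_n\to x$.

(c) By (3) and the Cauchy–Schwarz inequality, for every $\ell$,
$$|E_ng_\theta[I_n]|\le2\|g_\theta\|_2\big((E_n1_{m_n<\ell})^{1/2}+\ell^{-1/2}\big).$$
By the conditional Borel–Cantelli lemma, $E_n1_{m_n<\ell}\to0$ a.s. on $\{m_n\to\infty\}$. Apply Lemma 3 with $x=\theta$ and $v=0$. ∎

### A.3 Proof of Theorem 2

(a) Let $f=u'g_\theta$ with $|u|=1$. It is centred and nonconstant. Take $\tau=\ell$ if $f[\ell]>0$, and $\tau=\ell+1$ otherwise. Then $Ef[\tau]=E(f[\ell]_+)/(\ell+1)>0$. By continuity and compactness, $\min_{|u|=1}V_{\ell,L}(u'g_x)>0$ for $x$ near $\theta$.

(b) Let $\xi=D_\theta-D_x$. Convexity gives $\xi\ge(\theta-x)'g_x$, so $V_{\ell,\infty}(\xi)\ge0$. Put $\rho=Ee^{\xi/2}=1-\mathcal H^2(x)$. Then $M_m=e^{m\xi[m]/2}\rho^{-m}$ is a positive martingale of mean one. For $\tau\ge\ell$,
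$$\tfrac12\xi[\tau]-\ln\rho=\frac{\ln M_\tau}{\tau}\le\frac{M_\tau}{e\ell}.$$
Since $EM_\tau\le1$, taking expectations and the supremum over $\tau$ gives $1-\rho\le-\ln\rho\le1/(e\ell)$.

(c) Let $W$ be a standard Brownian motion. Shepp (1969) and Walker (1969) proved that the supremum of $E((s+W_T)/(1+T))$ over stopping times $T$ equals $(1-\omega^2)\Phi(s)/\varphi(s)$ for $s\le\omega$, and $s$ otherwise. Conditioning on $W_1$,
$$\sup_{\tau\ge1}E\frac{W_\tau}{\tau}=(1-\omega^2)\big(\omega\Phi(\omega)+\varphi(\omega)\big)+\varphi(\omega)=\kappa.$$

Write $V_\ell=V_{\ell,\infty}$. Following Shepp's use of the invariance principle, we first show that
$$\sqrt\ell\,V_\ell(f)\to\kappa\|f\|_2\qquad\text{if }Ef=0.\tag{10}$$
Assume $\|f\|_2=1$. Fix $k\ge2$, and for $\ell\ge k$ let $n_i=\lceil i\ell/k\rceil$, $k\le i\le k^2$. By (3), replacing $\tau$ by $\min(\tau,k\ell)$ changes $\sqrt\ell\,Ef[\tau]$ by at most $4/\sqrt k$.

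Next round $\tau$ up to the nearest $n_i$, denoted $\tau^+$. Since $\tau^+$ is $\mathcal F_\tau$-measurable, $Ef[\tau^+]=E((\tau/\tau^+)f[\tau])$. As $1-\tau/\tau^+\le1/k$, the further change is at most $2/k$. The same two bounds hold for $W$ with the dates $i/k$. It therefore suffices to compare the two problems on these finite grids.

Let $\Sigma_i=\ell^{-1/2}\sum_{n_{i-1}<j\le n_i}f(Y_j)$, with $n_{k-1}=0$. By backward induction, the grid value is $Ev_k(\Sigma_k)$, where
$$v_{k^2}(s)=s/k,\qquad v_i(s)=\max\{s\ell/n_i,\ Ev_{i+1}(s+\Sigma_{i+1})\}.$$
Each $v_i$ is 1-Lipschitz. The $\Sigma_i$ are bounded in $L^2$ and converge in law to the Brownian increments. By downward induction, the $v_i$ and the grid value converge to their Brownian counterparts. This proves (10).

For $x\in\Lambda_{\ell,\infty}$ and $r=|x-\theta|$, (3) and (7) give
$$0\le V_\ell((\theta-x)'g_x)\le-c\frac{r^2}{1+r}+\frac{2r\|Z\|_2}{\sqrt\ell}.\tag{11}$$
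Thus $r=O(\ell^{-1/2})$ uniformly on $\Lambda_{\ell,\infty}$.

Let $x=\theta+z/\sqrt\ell$. By (3), $\sqrt\ell\,V_\ell$ is 2-Lipschitz on centred functions. So, uniformly for bounded $u$ and $z$,
$$\sqrt\ell\,V_\ell(u'g_x)=\sqrt\ell\,u'\nabla F(x)+\sqrt\ell\,V_\ell\big(u'(g_x-Eg_x)\big)\longrightarrow u'Hz+\kappa\sqrt{u'Hu}.$$
For large $\ell$, $x$ is interior to $K$. It then belongs to $\Lambda_{\ell,\infty}$ exactly when the minimum of the left side over $u'Hu=1$ is nonnegative. This minimum tends to $\kappa-\sqrt{z'Hz}$ uniformly for bounded $z$, which proves the Hausdorff convergence. The last assertion follows from $\mathcal H^2(\theta+u)=u'Hu/8+o(|u|^2)$. ∎

### A.4 Proof of Theorem 3: sufficiency

Let $N$ range over the powers of $2$. Put $\ell=\ell_N$, $L=L_{2N}$, $a=a_N$ and $w=\lceil N^{\alpha_0}\rceil$, where $1/2<\alpha_0<\alpha$. By (H3), $\ln L=o(\ell)$.

A *run* is a set of $w$ consecutive steps in $[N,2N)$. Call a sequence $e_n\ge0$, depending on the schedule, *negligible* if almost surely its mean over a run tends to $0$ as $N\to\infty$, uniformly over runs and admissible schedules. An interval $J\subset[N,2N)$ is covered by at most $|J|/w+1$ runs. Moreover $a_N\le Ca_{2N}$ and $\sum_Naw<\infty$. Hence a negligible sequence satisfies
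$$\limsup_k\sup_{n\ge k}\sum_{i=k}^na_i(e_i-\eta)\le0\qquad\text{for all }\eta>0.\tag{12}$$

**Step 1. If $Ee^{|f|}<\infty$, then $|f[I_n]-Ef|$ is negligible.** Assume $Ef=0$. Given $\eta>0$, choose $\lambda>0$ with $\psi_f(\pm\lambda)\le\lambda\eta/2$. By (4), for $w$ fixed disjoint intervals of length at least $\ell$,
$$P\Big(\sum|f[I]|>\eta w\Big)\le(2e^{-\lambda\eta\ell/2})^w.$$
The batches of a run can be placed in at most $2NL^{w+1}$ ways. Since $\ln L=o(\ell)$, the union bound is at most $2N2^{-w}$ for large $N$. This is summable.

**Step 2. The sequence $a_n\nu_n^2$ is negligible.** This is clear for bounded $R$. In case (b), put $t=\ell/\sqrt a$. By (H3), $L\le Ct^q$, and both $\ell$ and $L$ grow at most polynomially in $N$. Fix $\eta,\gamma>0$ and write $|Z|=\zeta+\xi$, where $\zeta=|Z|1_{|Z|\le\gamma t}$.

A sum $\Sigma$ of independent variables in $[0,b]$ satisfies the Chernoff bound $P(\Sigma\ge s)\le(eE\Sigma/s)^{s/b}$. For $|I|\ge\ell$ and large $N$, this gives
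$$P(\sqrt a\,\zeta[I]>\eta)\le(e\sqrt a\,E|Z|/\eta)^{\eta/\gamma}.$$
There are at most $2NL^2$ possible batches. Choose $\gamma$ so small that the union bound is summable. Almost surely, for large $N$, all of them then satisfy $a\nu_n^2\le2\eta^2+2a\,\xi[I_n]^2$.

Cut the observations into consecutive blocks of length $L$, and let $T_b$ be the sum of $\xi/t$ over block $b$. The $T_b$ are i.i.d. For $1\le i\le4$,
$$L\,E(\xi/t)^i\le C\gamma^{i-q}E\big(|Z|^q1_{|Z|>\gamma t}\big)\to0.$$
Expanding the fourth power gives $ET_b^4\to0$.

The batches starting in block $b$ contribute at most $(T_b+T_{b+1})^2$ to $\sum a\,\xi[I_n]^2$. A run therefore contributes at most $4\sum T_b^2$, the sum being over $w+1$ consecutive blocks among the first $2N$. Cover these $2N$ blocks by $O(N/w)$ consecutive groups of $w+1$ blocks.

By Chebyshev's inequality, the probability that some group has $\sum T_b^2>\eta^2w$ is $O(N/w^2)$. This is summable over the powers of $2$. A run involves at most two groups, so eventually the mean of $a_n\nu_n^2$ over every run is at most $18\eta^2$.

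**Step 3. Convergence.** The key point is that the outward part of the gradient has light tails, whatever the law of $R$. Indeed, convexity gives $(y-\theta)'g_y\ge D_y-D_\theta\ge-D_\theta$, and $Ee^{D_\theta}=2$.

Let $M\ge M_0$ and $u=y-\theta$. Using this bound for $|Z|>M$ and (7) for $|Z|\le M$,
$$u'g_y\ge u'g_\theta1_{|Z|\le M}+c_\theta\frac{u'Qu}{1+|u|}-D_\theta1_{|Z|>M}.\tag{13}$$
The function $g_\theta1_{|Z|\le M}$ is centred. Step 1 applies to its components, to those of $Q$, and to $D_\theta1_{|Z|>M}$. Let $e_n$ be the sum of the corresponding deviations and of $a_n\nu_n^2$. It is negligible.

Take $x=\theta$ in (5) and (6), and $y=\tilde X_n$ in (13). Note that $\delta_n\nu_n\le\delta_n^2/a_n+e_n$ and $\delta_n^2/a_n\to0$. We obtain the recursion of Lemma 2, with $b_n=a_n$, with $c$ independent of $M$, and with
$$\varepsilon_n=2E(D_\theta1_{|Z|>M})+Ce_n+o(1).$$
By (12), the lemma applies with any $\eta>2E(D_\theta1_{|Z|>M})$. Letting $M\to\infty$ through the integers gives $r_n\to0$ for all admissible schedules. ∎

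### A.5 Proof of Theorem 3: necessity

In both constructions, $K$ is the whole space, $\theta=0$, and $S$ is a fair coin independent of $R$. We choose integers $N=N_k$ with $N_{k+1}>2N_k$, and now put $\ell=\ell_{2N}$, $L=L_N$ and $a=a_N$.

The steps from $N$ to $N^*-1$, where $N^*=N+2\lfloor N/2\rfloor$, are grouped into pairs $(n,n+1)$. In each pair we choose $m_n\in[\ell,L]$ and set $m_{n+1}=\ell_{n+1}$. At all other steps, $m_n=\ell_n$.

**Failure of $\ln L_n=o(\ell_n)$.** Let $R$ be uniform on $[-1,1]$. If $(\ell_n)$ is bounded, it is eventually constant. Theorem 2(a) and the proof of Theorem 1(b), which is unaffected by finitely many initial steps, then give a schedule with limit $x\ne\theta$.

Otherwise, by (H3), we can choose the $N_k$ so that $\ell\to\infty$ and $L\ge e^{\beta\ell}\ge\ell$ for some $\beta>0$. Choose $\varepsilon>0$ with $P(S[m]\ge\frac12+\varepsilon)\ge e^{-\beta m/2}$ for large $m$. In each pair, let $m_n$ be the first multiple of $\ell$ in $[\ell,L]$ for which $S[I_{n+1}]\ge\frac12+\varepsilon$. If there is none, take the last multiple.

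The candidates for $I_{n+1}$ are disjoint, and each pair ends at a stopping time. The search fails with probability at most $\exp(-\lfloor L/\ell\rfloor e^{-\beta\ell/2})\to0$. Also $E|S[I_n]-\frac12|\le\ell^{-1/2}$ by (3). By Markov's inequality,
$$P\Big(\sum_{N\le i<N^*}a_i\big(S[I_i]-\tfrac12\big)\ge cNa\Big)\to1.$$
So this event occurs for infinitely many $k$, almost surely. If $X_i\to0$, the last component of $G_i$ is $\frac12-S[I_i]+o(1)$. The last component of $X_{N^*}-X_N$ then exceeds $cNa/2$ infinitely often. Since $Na\to\infty$, this is a contradiction.

**Failure of $L_n=O((\ell_n^2/a_n)^{q/2})$.** Choose the $N_k$ so that $a\le1$ and $L\ge4^kt^q$, where $t=k\ell/\sqrt a$. Let $p=2$. For each $k$, give mass $\pi_k=2^{-k-3}t^{-q}$ to each of the four points
$$(0,\pm t)\quad\text{(straight)},\qquad(k\ell,\pm t)\quad\text{(tilted)}.$$
Spread the remaining mass uniformly on $[-1,1]^2$. Then $E|R|^q<\infty$ and (H1) holds.

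In a pair, examine $m=\ell,\dots,L$ in turn. Let $x$ be the value that $X_{n+1}$ would take if $m_n=m$. Define the *target* to be the observation with $S=1$ whose covariate is chosen among these four points as follows:

- it is tilted if $|x^{(2)}|\ge\sqrt a$, and straight otherwise;
- its second coordinate is $-t$ if $x^{(2)}>0$, and $t$ otherwise.

Set $m_n=m$ as soon as the next observation, of index $\mu_{n-1}+m+1$, is the target. If this never happens, set $m_n=L$. Each trial succeeds with conditional probability $\pi_k/2$, so the search fails with probability at most $e^{-(L-\ell)\pi_k/2}\to0$.

Let $\rho_n$ be $\nu_n+\nu_{n+1}$, with the term of the target removed if it was found. Both $\mu_{n-1}$ and $\mu_n+1$ are stopping times, and on failure the first observation of $I_{n+1}$ has index $\mu_{n-1}+L+1$. Hence $E\rho_n\le C$ by (3).

Call a pair *regular* if its target is found and $\rho_n\le a^{-1/2}$. By Markov's inequality, with probability tending to one, at most $N/20$ pairs are irregular and $\sum\rho_n\le\sqrt k\,N$. Almost surely this holds for infinitely many $k$.

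Suppose that $X_n\to0$, and consider a large such $k$. The empirical means converge, and the empirical standard deviations $\hat\sigma_1,\hat\sigma_2$ have positive limits. For a target with first coordinate $s\in\{0,k\ell\}$, and $x=X_{n+1}$,
$$\tilde Z'x=\frac{sx^{(1)}}{\hat\sigma_1}-\frac{t|x^{(2)}|}{\hat\sigma_2}+o(1)\le o(1),$$
because $t|x^{(2)}|\ge k\ell$ in the tilted case. So $1-h(\tilde Z'x)\ge1/3$, and the target adds to the iterate a multiple of $\tilde Z$ with coefficient between $ca/\ell$ and $Ca/\ell$. It follows that:

- a tilted target increases the first component by at least $cka$;
- a straight target changes the first component by $O(a)$, and the second by at least $ck\sqrt a$ in absolute value;
- the other observations of the pair contribute terms whose norms sum to at most $2a\rho_n$.

Consider two consecutive regular pairs $(n,n+1)$ and $(n+2,n+3)$. If the first target is straight, then $|X_{n+3}^{(2)}|\ge(ck-5)\sqrt a\ge\sqrt a$, so the second is tilted. There are therefore at least $\lfloor N/4\rfloor-N/20\ge N/6$ tilted targets, and
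$$X_{N^*}^{(1)}-X_N^{(1)}\ge(ck/6-C-2\sqrt k)\,Na.$$
The right side tends to infinity, contradicting $X_n\to0$. ∎

### A.6 Proof of Theorem 4

The functionals $f\mapsto\mathcal E_f(r)$ and $V_\beta^*$ are positively homogeneous and 1-Lipschitz for the supremum norm. Jensen's inequality and Hoeffding's lemma give
$$Ef\le\mathcal E_f(r)\le Ef+\|f\|_\infty\sqrt{2r}.\tag{14}$$
The first inequality is strict for nonconstant $f$, since $\mathcal E_f(r)-Ef\ge\min(r,\psi_f(1)-Ef)$.

Call batch $n$ *long* if $m_n\ge\ell_n^2$, and *short* otherwise. Fix a bounded $f$, an integer $k\ge1$ and $\varepsilon>0$. Almost surely, for all large $n$ and all admissible schedules, the following hold.

1. If batch $n$ is long, then $|f[I_n]-Ef|\le\varepsilon$.
2. If batches $n+1,\dots,n+k$ are short, then $k^{-1}\sum_{i=1}^kf[I_{n+i}]\le\mathcal E_f(\beta/k)+\varepsilon$.
3. Whatever $\mu_{n-1}$, there is a long admissible choice of $m_n$ such that, with $m_{n+i}=\ell_{n+i}$, we have $f[I_{n+i}]\ge\mathcal E_f(\beta/k)-\varepsilon$ for $1\le i\le k$.

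To prove them, note that $\mu_n\le nL_n=e^{(\beta+o(1))\ell_n}$ and that $\sum e^{-c\ell_n}<\infty$ for every $c>0$. Assertion 1 follows from Hoeffding's bound $2e^{-c\ell_n^2}$ and a union bound over $(nL_n)^2$ intervals.

For assertion 2, let $s=\mathcal E_f(\beta/k)+\varepsilon$, and choose $\lambda>0$ with $\beta_1=k(\lambda s-\psi_f(\lambda))>\beta$. By (4), each placement of the $k$ batches violates the bound with probability at most $e^{-\beta_1\ell_n}$. There are at most $nL_n\ell_{n+k}^{2k}=e^{(\beta+o(1))\ell_n}$ placements.

For assertion 3, let $s=\mathcal E_f(\beta/k)-\varepsilon$. Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) states that
$$-m^{-1}\ln P(f[m]\ge s)\to\sup_{\lambda\ge0}(\lambda s-\psi_f(\lambda)).$$
This supremum is less than $\beta/k$, because $\lambda s-\psi_f(\lambda)\le\min\{\beta/k-\lambda\varepsilon,\ \lambda(s-Ef)\}$. So a given $m_n$ succeeds with probability at least $e^{-\beta_2\ell_n}$, for some $\beta_2<\beta$. The choices $m_n=\ell_n^2+jk\ell_{n+k}\le L_n$ provide $e^{(\beta+o(1))\ell_n}$ independent trials. All fail with probability at most $\exp(-e^{c\ell_n})$, which remains summable after a union bound over $\mu_{n-1}$.

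Fix a data sequence for which $\delta_n\to0$ and assertions 1–3 hold for all $k$, all rational $\varepsilon$, all $f\in\mathcal C$ and the entries of $Q$. By finite nets in the supremum norm, for every $x$ they also hold for $f=u'g_x$, uniformly over $|u|=1$.

**Every limit lies in $\Lambda(V_\beta^*)$.** Fix $f\in\mathcal C$ and $k_0$. Apart from fewer than $k_0$ initial steps, the first $n$ steps can be divided into pieces of two kinds: one long batch followed by fewer than $k_0$ short ones, or $k_0$ short batches. By assertions 1 and 2,
$$\limsup_n\frac1n\sum_{i\le n}f[I_i]\le\max\{V_\beta^*(f),\ \mathcal E_f(\beta/k_0)\}.$$
By (14), the right side tends to $V_\beta^*(f)$ as $k_0\to\infty$. Since $(a_n)$ is nonincreasing, summation by parts gives (9). Lemma 1 applies.

**Every $x\in\Lambda(V_\beta^*)$ is a limit.** We steer the process as in Blackwell's (1956) approachability argument. For $f=u'g_x$ with $|u|=1$, compactness shows that $\mathcal E_f(\beta)-Ef$ is bounded below by a positive constant. By (14), the supremum defining $V_\beta^*(f)$ is thus attained at some $k\le k_0$, with $k_0$ independent of $u$.

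From some large step on, build the schedule in pieces. At the first step $n$ of a piece, let $u=\Delta_n/r_n$, or any unit vector if $r_n=0$. Choose an optimal $k\le k_0$ for $u'g_x$. Set $m_{n+i}=\ell_{n+i}$ for $1\le i\le k$, and take the long $m_n$ that maximizes $\sum_{i=1}^ku'g_x[I_{n+i}]$. By assertions 1 and 3, and by (2) with $y=X_n$,
$$\sum_{i=0}^k\Delta_n'g_x[I_{n+i}]\ge(k+1)V_\beta^*(\Delta_n'g_x)-o(1)r_n\ge-o(1)r_n.$$
Also $Q[I_n]\to EQ$ along the first steps of the pieces. Within a piece, $a_{n+i}\sim a_n$ and $X_{n+i}-X_n=O(a_n)$. Summing (5) and (8) over the piece gives
$$r_{n+k+1}^2\le r_n^2-2ca_n\frac{r_n^2}{1+r_n}+o(a_n)(1+r_n).$$
The pieces have bounded length, so the sum of $a_n$ over their first steps diverges. Lemma 2, applied along these steps, gives $X_n\to x$.

**The sets $\Lambda(V_\beta^*)$.** They are nondecreasing in $\beta$. Each is a neighbourhood of $\theta$ in $K$, since $\min_{|u|=1}V_\beta^*(u'g_\theta)>0$. By (14), the argument of (11) gives $r/(1+r)\le C\sqrt\beta$ for $x\in\Lambda(V_\beta^*)$ and $r=|x-\theta|$. So their intersection is $\{\theta\}$.

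Finally, fix $x\in K$ and a unit vector $u$, and let $f=u'g_x$. Both labels have positive conditional probability, so $P(f\ge s)>0$ for some $s>0$. Moreover $\mathcal E_f(r)\ge s$ once $r\ge-\ln P(f\ge s)$. Taking $k$ and then $\beta$ large gives $V_\beta^*(f)>0$. By compactness of the sphere, one $\beta$ serves for all $u$, and then $x\in\Lambda(V_\beta^*)$. ∎

## References

*A stochastic gradient method with self-piloted sample sizes* (2026). arXiv:2612.28818.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math. 6*, 1–8.

Chow, Y. S. and H. Robbins (1965). On optimal stopping rules for $S_n/n$. *Illinois J. Math. 9*, 444–454.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Erdős, P. and A. Rényi (1970). On a new law of large numbers. *J. Analyse Math. 23*, 103–111.

Godichon-Baggioni, A., N. Werge, and O. Wintenberger (2023). Non-asymptotic analysis of stochastic approximation algorithms for streaming data. *ESAIM Probab. Stat. 27*, 482–514.

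Hashemi, F. S., S. Ghosh, and R. Pasupathy (2014). On adaptive sampling rules for stochastic recursions. *Proceedings of the 2014 Winter Simulation Conference*.

Lalloué, B., J.-M. Monnez, and E. Albuisson (2019). Streaming constrained binary logistic regression with online standardized data. Short paper; long version: HAL, hal-02156324.

Pasupathy, R., P. Glynn, S. Ghosh, and F. S. Hashemi (2018). On sampling rates in simulation-based recursions. *SIAM J. Optim. 28*, 45–73.

Prentice, R. L. and R. Pyke (1979). Logistic disease incidence models and case-control studies. *Biometrika 66*, 403–411.

Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist. 40*, 993–1010.

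Shin, J., A. Ramdas, and A. Rinaldo (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.

Shumailov, I. et al. (2021). Manipulating SGD with data ordering attacks. *Advances in Neural Information Processing Systems 34*.

Tadić, V. B. and A. Doucet (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab. 27*, 3255–3304.

Walker, L. H. (1969). Regarding stopping rules for Brownian motion and random walks. *Bull. Amer. Math. Soc. 75*, 46–50.

## Résumé

On considère la régression logistique séquentielle sous contraintes, dans un modèle bien spécifié à observations i.i.d., lorsque la taille des lots dépend des données. Si les lots sont clos par des temps d'arrêt entre deux bornes fixes et si les covariables ont une variance finie, les limites possibles sont décrites par un problème de Chow et Robbins. Pour des tailles quelconques entre deux bornes régulières $\ell_n<L_n$ et des pas décroissant comme $n^{-\alpha}$, $1/2<\alpha<1$, la convergence vers le vrai paramètre a lieu dans tous les modèles ayant des moments d'ordre quatre si et seulement si $\ln L_n=o(\ell_n)$ et $L_n=O(\ell_n^4/a_n^2)$.
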